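\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\bf\LARGE Determinantal Walks for Maximizing Smooth\\[4pt] Functions on Graphs with an Eigengap}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the problem of locating the maximum of a $k$-smooth function, meaning a combination of the $k$ lowest Laplacian eigenvectors, by exploring a connected graph along its edges. Suppose the graph has $n$ nodes, maximum degree $d$, and eigengap $\gamma=\lambda_{k+1}-\lambda_k>0$, and that these eigenvectors can be evaluated exactly at visited nodes and their neighbors. We give a local algorithm, built on at most $k$ repelling walkers, that starts at any node and visits the global maximizer in $O\big(\frac{kd}{\gamma}(\frac1\ell+k^3\log n)\big)$ expected steps. Here $\ell\ge f_{\max}^2/\|f\|^2$ is the leverage of the maximizer. For fixed $k$ and bounded degree, no local algorithm improves the term $1/(\gamma\ell)$ in the worst case, even with random jumps. If the low eigenvalues are simple and $f$ involves every nonconstant low mode, the eigenvectors may be replaced by the values of $f$ within radius $k-1$, with a logarithmic dependence on conditioning. A radius of order $k$ is then necessary for a bound polynomial in $k$. For fixed $k$, on Erd\H{o}s--R\'enyi graphs of mean degree $c\log n$ with $c>1$, we find the maximum of a Gaussian $k$-smooth function from polylogarithmically many function values, with probability at least $1-2^{1-k}-o(1)$.
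\end{abstract}

\section{Introduction}

Many large networks can only be explored by following their links, and a common task is to find the node at which some score is largest. In continuous optimization, convexity explains when local information leads to a global optimum. Pydi, Jog, and Loh~\cite{PJL} proposed that on a graph this role could be played by $k$-smoothness, which requires the function to lie in the span of the $k$ lowest Laplacian eigenvectors. For positive $k$-smooth $f$, they constructed a Metropolis--Hastings walk whose expected time to reach the maximum is at most
\begin{equation}\label{eq:old}
\frac{k\|f\|^2}{f_{\max}^2}\left(\frac{k\|f\|^2}{f_{\min}^2}\right)^{r-1},
\end{equation}
where $r$ is the diameter. The second factor is at least $n^{r-1}$, so this bound does not show that smoothness ever beats exhaustive search on a graph that is not complete. They asked for lower bounds against all local algorithms, and whether random jumps or larger neighborhoods would help.

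In this paper, we show that smoothness together with an eigengap suffices on every connected graph. Let $\gamma=\lambda_{k+1}-\lambda_k>0$, and suppose that the low eigenvectors can be read exactly at visited nodes and their neighbors. From any starting node, our algorithm reaches the maximum in
\begin{equation}\label{eq:new}
O\left(\frac{d}{\gamma}\left(\frac{k\|f\|^2}{f_{\max}^2}+k^4\log n\right)\right)
\end{equation}
expected steps (Theorem~\ref{thm:hit}). A step may follow an edge out of any node visited earlier. In particular, if $k$ and $d/\gamma$ are bounded, a peak carrying a constant fraction of $\|f\|^2$ is found among $n$ nodes in $O(\log n)$ steps. No assumption is made on the local maxima of $f$ or on the mixing time of the graph.

We complement this bound in three ways. First, for fixed $k$ and bounded degree, its leading term is optimal among all local algorithms, including those that jump (Theorem~\ref{thm:lower}). Second, if the low eigenvalues are simple and $f$ involves every nonconstant low mode, the eigenvectors are not needed: the values of $f$ within radius $k-1$ can take their place (Corollary~\ref{cor:krylov}). In this setting a radius of order $k$ is necessary for a bound polynomial in $k$ (Theorem~\ref{thm:radius}). Third, we analyze the Erd\H{o}s--R\'enyi model simulated in~\cite{PJL}. For fixed $k\ge3$, with probability at least $1-2^{2-k}-o(1)$, our algorithm needs polylogarithmically many function values, while all three walks of~\cite{PJL} need $\Omega(n)$ steps (Section~\ref{sec:ER}).

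Our approach replaces one walker by $k$ walkers that try to enlarge the volume spanned by their spectral coordinates. Once this volume is not too small, rapid mixing follows from an argument of Bravyi, Carleo, Gosset, and Liu~\cite{BCGL} for quantum ground states. The main difficulty is to get there from a single node. Graph eigenvectors can vanish on large regions, so every configuration near the starting point may have volume zero. We prove a robust inequality, in the spirit of Courant's nodal domain theorem, which shows that fewer than $k$ walkers leave every such region at rate at least $\gamma/2$.

Section~\ref{sec:setup} fixes the model and reviews related work, and Section~\ref{sec:alg} states the algorithms. Section~\ref{sec:theory} proves the upper and lower bounds. Section~\ref{sec:ER} treats Erd\H{o}s--R\'enyi graphs, and Section~\ref{sec:disc} lists open questions.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\delta_v$ for the indicator vector of a node, and $\one$ for the all-ones vector. For a set $B$ of nodes, $I_B$ is the coordinate projection onto $B$, and $L_B$ is the principal submatrix of $L$ indexed by $B$. We put $[L,Q]=LQ-QL$, and $Z^+$ is the pseudoinverse of $Z$. Logarithms are natural.

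\section{Background and Problem Setup}\label{sec:setup}

Let $G$ be a connected simple graph with vertex set $V$ of size $n$, degrees $d_v$, and maximum degree $d$. Its unnormalized Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le\min(n,2d)$ and orthonormal eigenvectors $u_1,\dots,u_n$. Throughout, $2\le k<n$, and
\[
\gamma=\lambda_{k+1}-\lambda_k>0,\qquad \Lambda=\lambda_1+\dots+\lambda_k .
\]

\subsection{Local Search Algorithms}

A \emph{local algorithm} begins at a given node, and in each step visits a neighbor of a previously visited node. A visit reveals the neighbors of the node, together with the data stored at the node and at those neighbors. This is essentially the model of Borgs et al.~\cite{Borgs}. A single crawler, which can only move from its current position, simulates $t$ steps in $O(t^2)$ moves by backtracking. An algorithm \emph{with jumps} may also visit a uniformly random node, as in Brautbar and Kearns~\cite{BK}. We use exact arithmetic, and write $T_v$ for the number of steps until $v$ is visited.

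Some structure on $f$ is indispensable. Br\^anzei, Choo, and Recker~\cite{BCR} showed that even a local maximum of a general function costs about $\sqrt n$ queries on a bounded-degree expander. Nguyen et al.~\cite{Nguyen} obtained rates independent of $n$ by assuming that improving paths lead to the optimum, up to short and shallow detours. We make no such assumption about the landscape.

\subsection{Smooth Graph Functions}

Let $U_k=[u_1,\dots,u_k]$. A function $f$ is \emph{$k$-smooth} if $f=U_k\alpha$ for some $\alpha\in\R^k$. The \emph{leverage} of a node is $\ell(v)=\|U_k^T\delta_v\|^2$, the square of the local cumulative coherence used in~\cite{PJL}. We have $\ell(v)\ge1/n$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
f(v)^2\le \ell(v)\,\|f\|^2\qquad\text{for every $k$-smooth $f$.}
\end{equation}
This also holds with $f$ replaced by $f$ minus any constant.

\begin{definition}
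A \emph{coordinate matrix} is a matrix $\Phi\in\R^{n\times k}$ whose columns form a basis of the $k$-smooth functions. Its row $F(v)=\Phi^T\delta_v$ gives the \emph{coordinates} of $v$. A number $N$ is \emph{admissible} if $N\ge\max(n^k,1/\gamma)$ and the singular values of $\Phi$ lie in $[1/N,N]$.
\end{definition}

The basic example is $\Phi=U_k$. The Laplacian walk of~\cite{PJL} reads the norms of the rows of $U_k$, whereas we read the rows themselves. Section~\ref{sec:higher} builds a coordinate matrix from $f$ alone.

The range of $\Phi$ is invariant under $L$, so $L\Phi=\Phi M^T$ for a $k\times k$ matrix $M$. Thus
\begin{equation}\label{eq:M}
MF(x)=\sum_{v\sim x}\big(F(x)-F(v)\big),\qquad \tr M=\Lambda,\qquad \|M\|\le nN^2 .
\end{equation}
We will also use $N\ge n^2\ge9$ and $N^{-2}\le\|F(v)\|\le N$.

\subsection{Determinantal Measures}

For $S\subset V$, let $Y_S\subset\R^k$ be the span of $\{F(x):x\in S\}$, and let $\Pi_S$ be the orthogonal projection onto $Y_S$. Let $\psi(S)$ be the $|S|$-dimensional volume spanned by these vectors, so that
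\[
\psi(S+v)=\psi(S)\dist(F(v),Y_S).
\]
By the Cauchy--Binet formula, $\pi(S)=\psi(S)^2/\det(\Phi^T\Phi)$ is a probability distribution on $k$-sets. It does not depend on the choice of $\Phi$, and
\begin{equation}\label{eq:marg}
\pi(\{S:v\in S\})=\ell(v).
\end{equation}

Tremblay, Amblard, and Barthelm\'e~\cite{TAB} proposed $\pi$ as a sampling design for graph signals. The chain of Anari, Oveis Gharan, and Rezaei~\cite{AOR} samples such measures, but it exchanges a point with an arbitrary node and so is not local. The work closest to ours is~\cite{BCGL}, which uses the fixed-node construction of ten Haaf et al.~\cite{tenHaaf} to turn a gapped Hamiltonian into a rapidly mixing chain. Since $\pi$ is the ground-state law of $k$ free fermions on $G$, Theorem~\ref{thm:conv}(a) below is an instance of their argument. It gives no information when the starting configuration has probability zero.

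\section{Algorithms}\label{sec:alg}

\subsection{Determinantal Walk}

The state of Algorithm~\ref{alg:det} is a set $S$ of at most $k$ occupied nodes with $\psi(S)>0$. A \emph{slide} replaces some $x\in S$ by an unoccupied neighbor of $x$. We write $S'\sim S$ if $S'$ arises from $S$ by a slide and $\psi(S')>0$. There are at most $kd$ such sets.

\begin{algorithm}[h!]
\caption{\texttt{Determinantal RW}$(k,N)$}\label{alg:det}
\textbf{Require:} Local access to $G$, $f$, and $F$, a starting node $v_0$, and a number of iterations.
\begin{enumerate}
\item \textbf{initialize}: $S\leftarrow\{v_0\}$ and $\epsilon\leftarrow N^{-6}$.
\item \textbf{repeat}: with $m=|S|$, apply the first rule that is applicable.
\begin{itemize}
\item[] \emph{Birth.} If $m<k$ and a node $v$ adjacent to $S$ has $\dist(F(v),Y_S)>\epsilon^{4m+1}$, add $v$.
\item[] \emph{Death.} If $m<k$ and some $x\in S$ has $\dist(F(x),Y_{S-x})<\epsilon^{4m-1}$, remove $x$.
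\item[] \emph{Slide.} Move to $S'\sim S$ with probability proportional to $\psi(S')$.
\end{itemize}
\item \textbf{return} the visited node with the largest value of $f$.
\end{enumerate}
\end{algorithm}

A walker is born when it contributes a new direction, and dies when it becomes redundant. Ties are broken arbitrarily. The last walker never dies, because $\|F(x)\|\ge N^{-2}>\epsilon^3$. Slides are weighted by the square root of the target $\psi^2$, as in the locally balanced proposals of Zanella~\cite{Zanella}. The analysis will show that a slide is always available when one is called for.

\subsection{Higher-Order Walk}\label{sec:higher}

When only $f$ is available, we run Algorithm~\ref{alg:det} with
\begin{equation}\label{eq:krylov}
\Phi=[\one,\;f,\;Lf,\;\dots,\;L^{k-2}f].
\end{equation}
The coordinates of a node and its neighbors are determined by the ball of radius $k-1$ around it. They can be obtained by visiting the at most $2d^{k-2}$ nodes within distance $k-2$. For $k=2$ there is no overhead and $\psi(\{x,y\})=|f(x)-f(y)|$, so one walker tends to ascend while the other descends.

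\section{Theoretical Analysis}\label{sec:theory}

We first bound the convergence and hitting times of Algorithm~\ref{alg:det}. We then specialize to the higher-order walk and prove the lower bounds.

\subsection{Determinantal Walk}

Fix a coordinate matrix and an admissible $N$. We embed the algorithm in continuous time: a slide $S\to S'$ occurs at rate $\psi(S')/\psi(S)$, and births and deaths are instantaneous. Let $(X_t)$ denote the chain that only slides, on the $m$-sets of positive volume. It is reversible with respect to $\psi^2$, with Dirichlet form and norm
\[
\cE(g)=\sum_{\{S,S'\}:\,S\sim S'}\psi(S)\psi(S')\big(g(S)-g(S')\big)^2,
\qquad \|g\|_\psi^2=\sum_S g(S)^2\psi(S)^2 .
\]

For $x\in V^m$, put $\Psi(x)=F(x_1)\wedge\dots\wedge F(x_m)$. This vector vanishes if two entries of $x$ coincide, and otherwise has norm $\psi(\{x_1,\dots,x_m\})$. Let $H=\sum_{i=1}^mL^{(i)}$, where $L^{(i)}$ acts on the $i$th variable. Then $H$ is the Laplacian of the graph on $V^m$ in which one entry moves along an edge. We use the following standard fact about exterior powers.
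\begin{itemize}
\item[$(*)$] On antisymmetric functions supported in $B^m$, the eigenvalues of the quadratic form of $H$ are the sums of $m$ eigenvalues of $L_B$ with distinct indices.
\end{itemize}
We regard a function $g$ of $m$-sets as a symmetric function on $V^m$, equal to zero where $\Psi=0$. Then $g\Psi$ is antisymmetric and $\|g\Psi\|^2=m!\,\|g\|_\psi^2$.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $e(S)=\tr(\Pi_SM)$. For every $g$,
\[
\cE(g)\ \ge\ \frac1{m!}\langle g\Psi,H(g\Psi)\rangle-\sum_S e(S)\,g(S)^2\psi(S)^2 .
\]
\end{lemma}

\begin{proof}
Along an edge of $V^m$, with primes marking one endpoint,
\[
\|g\Psi-g'\Psi'\|^2=\langle g^2\Psi-g'^2\Psi',\Psi-\Psi'\rangle+\langle\Psi,\Psi'\rangle(g-g')^2 .
\]
Summing over edges and using $\langle\Psi,\Psi'\rangle\le\|\Psi\|\|\Psi'\|$ gives
\[
\langle g\Psi,H(g\Psi)\rangle\le\langle g^2\Psi,H\Psi\rangle+m!\,\cE(g).
\]
By~\eqref{eq:M}, $H\Psi(x)=\sum_i F(x_1)\wedge\dots\wedge MF(x_i)\wedge\dots\wedge F(x_m)$. Let $S=\{x_1,\dots,x_m\}$ have positive volume, and write $\Pi_SMF(x_i)=\sum_jc_{ij}F(x_j)$. The inner product of the $i$th term with $\Psi(x)$ is $c_{ii}\psi(S)^2$, and $\sum_ic_{ii}=e(S)$.
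\end{proof}

The next lemma is the central step. Suppose that $k-m$ smooth modes are nearly invisible on a set $B$. Connectivity forces the complement of $B$ to support one further mode of energy at most about $\lambda_k$. Hence $m$ modes supported on $B$ must pay the gap $\gamma$. This way of counting is modeled on the proof of the nodal domain theorem; see~\cite{DGLS} for its version on graphs.

\begin{lemma}[Robust Courant inequality]\label{lem:courant}
Let $1\le m<k$, and let $Q$ be the orthogonal projection onto a $(k-m)$-dimensional space of $k$-smooth functions. Suppose $\|I_BQ\|\le\delta$ and $\|[L,Q]\|\le\delta$, where $\delta\le n^{-8}$. Then all orthonormal $h_1,\dots,h_m$ supported on $B$ satisfy
\[
\sum_{i=1}^m h_i^TLh_i+\tr(QL)\ \ge\ \Lambda+\gamma-3n^9\delta .
\]
\end{lemma}

\begin{proof}
The set $A=V\setminus B$ is nonempty because $\|I_BQ\|<1$. Let $\mu$ be the least eigenvalue of $L_A$, and let $\phi\ge0$ be a corresponding unit eigenvector, extended by zero. It vanishes on $B$ and is at least $n^{-1/2}$ somewhere, so Cauchy--Schwarz along a path gives $\mu=\phi^TL\phi\ge n^{-2}$. Testing $L_A$ with $I_Aw$, for a unit vector $w$ in the range of $Q$, gives
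\[
\mu\le\frac{\lambda_k+2n\delta}{1-\delta^2}\le\lambda_k+3n\delta .
\]

We first show that $z=(I-Q)\phi$ is not too small. Write $L\phi=\mu\phi+b$, where $b=I_BL\phi$. Since $\one^TL\phi=0$ and $\phi\ge0$, we have $\|b\|_1\ge\mu\|\phi\|_1\ge n^{-2}$. Hence $n^{-5/2}\le\|b\|\le n$. On the other hand,
\[
\|I_BLQ\phi\|\le\|I_BQL\phi\|+\|[L,Q]\|\le2n\delta .
\]
Therefore $n\|z\|\ge\|I_BLz\|\ge n^{-5/2}-2n\delta\ge n^{-3}$, and $\|z\|\ge n^{-4}$.

Next, $\|I_Bz\|=\|I_BQ\phi\|\le\delta$ and $Lz=\mu z+(I-Q)b-[L,Q]\phi$. Since $b$ is supported on $B$, it follows that $z^TLz\le\mu\|z\|^2+2n\delta$. The unit vector $\hat z=z/\|z\|$ thus satisfies
\begin{equation}\label{eq:z}
\hat z^TL\hat z\le\lambda_k+3n\delta+2n^9\delta,\qquad \|I_B\hat z\|\le n^4\delta .
\end{equation}

Let the $k+1$ columns of $W$ be $h_1,\dots,h_m$, an orthonormal basis of the range of $Q$, and $\hat z$. The first $m$ columns are orthonormal, and so are the remaining ones. The off-diagonal block of $W^TW$ has norm at most $\theta=2n^4\delta<1$. Hence $WW^T\succeq(1-\theta)P$, where $P$ is an orthogonal projection of rank $k+1$. Since $L\succeq0$, Ky Fan's minimum principle yields
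\[
\sum_i h_i^TLh_i+\tr(QL)+\hat z^TL\hat z=\tr(WW^TL)\ge(1-\theta)(\Lambda+\lambda_{k+1})\ge\Lambda+\lambda_{k+1}-2n^6\delta .
\]
Subtracting the first bound in~\eqref{eq:z} completes the proof.
\end{proof}

For $m<k$, call an $m$-set of positive volume \emph{stable} if neither a birth nor a death applies to it. Let $\Omega_m$ be the family of stable $m$-sets.

\begin{lemma}[No traps]\label{lem:trap}
If $1\le m<k$ and $g$ is supported on $\Omega_m$, then $\cE(g)\ge\frac\gamma2\|g\|_\psi^2$.
\end{lemma}

\begin{proof}
Both sides are additive over the connected components of $\Omega_m$ under slides. We may therefore assume that $g$ is supported on one component $\mathcal C$.

Let $S$ be stable, and let $y=\sum_{x\in S}c_xF(x)$ be a unit vector. Then
\[
|c_x|\le1/\dist(F(x),Y_{S-x})\le\epsilon^{1-4m}.
\]
Every node adjacent to $S$ has coordinates within $\epsilon^{4m+1}$ of $Y_S$. By~\eqref{eq:M},
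\begin{equation}\label{eq:inv}
\|(I-\Pi_S)M\Pi_S\|\le kd\,\epsilon^2\le N\epsilon^2 .
\end{equation}
If $S'\sim S$ is also stable, the same coefficient bound gives $\|(I-\Pi_S)\Pi_{S'}\|\le\epsilon^2$, and likewise with $S$ and $S'$ exchanged. Hence $\|\Pi_S-\Pi_{S'}\|\le2\epsilon^2$. Fix $S_0\in\mathcal C$ and put $\Pi=\Pi_{S_0}$. Since $|\mathcal C|\le n^k\le N$,
\begin{equation}\label{eq:drift}
\|\Pi_S-\Pi\|\le2N\epsilon^2\qquad\text{for all }S\in\mathcal C .
\end{equation}

Let $B$ be the union of the sets in $\mathcal C$, and let the columns of $R$ be an orthonormal basis of $Y_{S_0}^\perp$. Put
\[
Z=\Phi R,\qquad Q=ZZ^+,\qquad \delta=2N^4\epsilon^2=2N^{-8}\le n^{-8}.
\]
Note that $\|Z^+\|\le N$. We verify the hypotheses of Lemma~\ref{lem:courant}. By~\eqref{eq:drift}, the rows of $Z$ indexed by $B$ have norm at most $2N^2\epsilon^2$, so $\|I_BQ\|\le2\sqrt nN^3\epsilon^2\le\delta$. Moreover,
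\[
LZ=Z(R^TM^TR)+\Delta,\qquad \Delta=\Phi\,\Pi M^TR,
\]
and $\|\Delta\|\le N^2\epsilon^2$ by~\eqref{eq:inv}. Thus $\|(I-Q)LQ\|=\|(I-Q)\Delta Z^+\|\le N^3\epsilon^2$, which gives $\|[L,Q]\|\le\delta$.

The same decomposition shows that $\tr(QL)=\tr(Z^+LZ)\le\Lambda-e(S_0)+\delta$. Lemma~\ref{lem:courant} now implies that the $m$ smallest eigenvalues of $L_B$ sum to at least $e(S_0)+\gamma-4n^9\delta$. By~\eqref{eq:M} and~\eqref{eq:drift}, we also have $e(S)\le e(S_0)+\delta$ on $\mathcal C$. Each component of $g\Psi$ is antisymmetric and supported in $B^m$, so $(*)$ and Lemma~\ref{lem:energy} give
\[
\cE(g)\ge(\gamma-5n^9\delta)\|g\|_\psi^2 .
\]
Finally, $5n^9\delta\le10N^{-7/2}\le1/(2N)\le\gamma/2$.
\end{proof}

The rates of the chain can be very large, and its initial volume can be very small. The next lemma charges both effects to the growth of $\log\psi$.

\begin{lemma}[Cost of sliding]\label{lem:cost}
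Start $(X_t)$ at an $m$-set $S$. For a stopping time $\tau$ of finite mean, put $\beta=\E\log\big(\psi(X_\tau)/\psi(S)\big)$.
\begin{enumerate}
\item[(a)] The expected number of slides up to time $\tau$ is at most $kd\,\E\tau+\beta$.
\item[(b)] If $m<k$, the time $\tau=\inf\{t:X_t\notin\Omega_m\}$ has finite mean, and $\frac\gamma4\E\tau\le\beta+4\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A slide of rate $r$ changes $\log\psi$ by $\log r$. Since $r\le1+r\log r$, the total rate at any state is at most $kd$ plus the drift of $\log\psi$. Integrate up to $\tau$ and apply Dynkin's formula.

(b) We may assume $S\in\Omega_m$. Conjugating by $\psi$ turns the generator of the chain killed at $\tau$ into a symmetric matrix $-K$, and $K\succeq\frac\gamma2I$ by Lemma~\ref{lem:trap}. The killed transition probabilities therefore satisfy
\[
p_t(S,S')=\frac{\psi(S')}{\psi(S)}\,e^{-tK}(S,S')\le\frac{\psi(S')}{\psi(S)}\,e^{-\gamma t/2}.
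\]
In particular, $\tau$ has finite mean. Decomposing according to the last slide,
\[
\E\left[e^{\gamma\tau/4}\frac{\psi(S)}{\psi(X_\tau)}\right]
=\int_0^\infty e^{\gamma t/4}\sum_{S'\in\Omega_m}\ \sum_{\substack{S''\sim S'\\ S''\notin\Omega_m}}p_t(S,S')\frac{\psi(S'')}{\psi(S')}\frac{\psi(S)}{\psi(S'')}\,dt
\le\frac{4kd|\Omega_m|}{\gamma}\le N^4 .
\]
Taking logarithms and applying Jensen's inequality proves the claim.
\end{proof}

\subsubsection{Convergence}

\begin{theorem}[Convergence of Algorithm~\ref{alg:det}]\label{thm:conv}
Let $G$ be connected with $\gamma>0$, let $\Phi$ be a coordinate matrix, and let $N$ be admissible.
\begin{enumerate}
\item[(a)] With $k$ walkers, the continuous-time chain has stationary distribution $\pi$ and spectral gap at least $\gamma$. Hence its transition probabilities satisfy
\[
2\|P_t(S,\cdot)-\pi\|_{TV}\le\Big\|\frac{P_t(S,\cdot)}{\pi}-1\Big\|_{L^2(\pi)}\le\frac{e^{-\gamma t}}{\sqrt{\pi(S)}} .
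\]
\item[(b)] From any starting node, the algorithm reaches a state $S^*$ with $k$ walkers in at most $72k^3(d/\gamma)\log N$ expected steps, and $\E\log(1/\pi(S^*))\le25k^2\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $m=k$, we have $e(S)=\Lambda$, and $\Psi$ is a scalar function with $H\Psi=\Lambda\Psi$. By $(*)$ with $B=V$, the eigenvalue $\Lambda$ is simple on antisymmetric functions, and the next one is $\Lambda+\gamma$. If $g$ has mean zero under $\pi$, then $g\Psi\perp\Psi$. Lemma~\ref{lem:energy} then gives $\cE(g)\ge\gamma\|g\|_\psi^2$.

By~\eqref{eq:marg} and $k<n$, the measure $\pi$ is not a point mass. The spectral gap therefore implies that every $k$-set of positive volume admits a slide. So does every stable set, by Lemma~\ref{lem:trap} applied to its indicator. Thus the algorithm is well defined.

(b) Define the potential
\[
\sigma(S)=\log\psi(S)+12|S|^2\log N .
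\]
It is nonnegative initially and never exceeds $13k^2\log N$. A birth from an $m$-set increases it by more than $\big(12(2m+1)-6(4m+1)\big)\log N=6\log N$. A death increases it by more than $\big(6(4m-1)-12(2m-1)\big)\log N=6\log N$.

Divide the run before $S^*$ into rounds. A round consists of sliding until the state is not stable, possibly for time zero, followed by one birth or death. Conditionally on the past, Lemma~\ref{lem:cost}(b) shows that a round of duration $\tau$ increases $\sigma$ in expectation by at least $\frac\gamma4\E\tau+2\log N$. Summing over the first $j$ rounds, stopped at $S^*$, and letting $j\to\infty$, we obtain
\[
\frac\gamma4\,\E[\text{total time}]+2\log N\cdot\E[\text{number of rounds}]\le13k^2\log N .
\]
In particular, $S^*$ is reached almost surely.

The change in $\log\psi$ during the slides of a round is at most the change in $\sigma$ over that round. By Lemma~\ref{lem:cost}(a), the expected number of steps of all kinds is at most
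\[
kd\cdot\frac{52k^2\log N}{\gamma}+13k^2\log N+7k^2\le\frac{72k^3d\log N}{\gamma},
\]
where we used $\gamma\le2d\le kd$. The state space is finite, so bounded convergence gives $\E\sigma(S^*)\ge0$, that is, $\E\log\psi(S^*)\ge-12k^2\log N$. Since $\pi(S)\ge\psi(S)^2N^{-2k}$, the last assertion follows.
\end{proof}

\subsubsection{Results on Hitting Times}

We now prove the main result.

\begin{theorem}[Expected hitting time]\label{thm:hit}
Let $G$ be connected with $\gamma>0$, let $\Phi$ be a coordinate matrix, and let $N$ be admissible. From any starting node, Algorithm~\ref{alg:det} satisfies
\[
\E T_v\le\frac{kd}{\gamma}\left(\frac{2}{\ell(v)}+100k^2\log N\right)\qquad\text{for every }v\in V .
\]
If $v$ maximizes a $k$-smooth function $f$ with $f_{\max}\neq0$, then $1/\ell(v)\le\|f\|^2/f_{\max}^2$.
\end{theorem}

\begin{proof}
Condition on $S^*$ and restart the clock there. Put $a=\frac12\log(1/\pi(S^*))$, and let $\tau$ be the first time that $v\in X_t$. By Theorem~\ref{thm:conv}(a), the density of $X_{a/\gamma}$ with respect to $\pi$ has $L^2(\pi)$ norm at most $\sqrt2$.

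If $g$ vanishes on all sets containing $v$, then~\eqref{eq:marg} and Cauchy--Schwarz give $(\E_\pi g)^2\le(1-\ell(v))\E_\pi g^2$. Hence $\operatorname{Var}_\pi g\ge\ell(v)\E_\pi g^2$, and the semigroup killed on these sets has norm at most $e^{-\gamma\ell(v)t}$ on $L^2(\pi)$. It follows that
\[
\mathbb P(\tau>a/\gamma+t)\le\sqrt2\,e^{-\gamma\ell(v)t},\qquad \E\tau\le\frac1\gamma\Big(a+\frac{\sqrt2}{\ell(v)}\Big).
\]
We also have $\log(\psi(X_\tau)/\psi(S^*))\le a$. By Lemma~\ref{lem:cost}(a), the expected number of further steps is at most $\frac{kd}{\gamma}\big(2a+\sqrt2/\ell(v)\big)$. Averaging over $S^*$ and applying Theorem~\ref{thm:conv}(b) gives the bound. The last assertion is~\eqref{eq:lev}.
\end{proof}

For $\Phi=U_k$ and $\gamma\ge1/n$, the choice $N=n^k$ is admissible. If $\gamma<1/n$, exhaustive search takes fewer than $1/\gamma$ steps. Alternating the two procedures therefore gives
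\[
\E T_v=O\left(\frac{kd}\gamma\Big(\frac1{\ell(v)}+k^3\log n\Big)\right)
\]
without knowledge of $\gamma$, and this proves~\eqref{eq:new}. For a high-probability bound, perform $j$ independent runs, each twice as long as the bound on the mean. By Markov's inequality, they all miss $v$ with probability at most $2^{-j}$.

\subsection{Higher-Order Walk}

\begin{corollary}[Hitting time from function values alone]\label{cor:krylov}
Let $f=U_k\alpha$ and $\eta\in(0,1]$. Suppose $\|\alpha\|\le1/\eta$, and that $|\alpha_i|\ge\eta$ and $\lambda_{i+1}-\lambda_i\ge\eta$ for $2\le i\le k$. Given $n$, $k$, and $\eta$, the higher-order walk observes only the graph and $f$, and from any starting node satisfies
\[
\E T_v=O\left(\frac{kd^{k-1}}{\gamma}\left(\frac1{\ell(v)}+k^3\log\frac n\eta\right)\right).
\]
If each step reveals a ball of radius $k-1$, then $d^{k-1}$ may be replaced by $d$.
\end{corollary}

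\begin{proof}
Take $u_1=\one/\sqrt n$. The matrix~\eqref{eq:krylov} equals $U_kC$, where
\[
C=\begin{pmatrix}\sqrt n&(\alpha_1,0,\dots,0)\\0&\operatorname{diag}(\alpha_2,\dots,\alpha_k)\,W\end{pmatrix},
\qquad W=(\lambda_i^{\,j})_{2\le i\le k,\ 0\le j\le k-2}.
\]
The entries of $W^{-1}$ are coefficients of Lagrange interpolation polynomials, so they are at most $((n+1)/\eta)^{k-2}$ in absolute value. Hence $\|C\|$ and $\|C^{-1}\|$ are at most $(n/\eta)^{O(k)}$, and some $N=(n/\eta)^{O(k)}$ is admissible. Apply Theorem~\ref{thm:hit}, with at most $2d^{k-2}$ visits per iteration.
\end{proof}

For $k=2$, every nonconstant $2$-smooth function satisfies these hypotheses for some $\eta$. For $k=3$, the condition on the coefficients cannot be dropped. To see this, take a bounded-degree graph $X$ with $\lambda_2(X)\ge4$, and attach two leaves $a,b$ to a random node. Functions constant on $X$ show that $\lambda_3\le3$. Functions that vanish at $a,b$ and have mean zero show that $\lambda_4\ge4$. The function $f=\delta_a-\delta_b$ has eigenvalue $1$, so it is $3$-smooth, with $\gamma\ge1$ and $\ell(a)\ge1/2$. It vanishes on $X$, so finding $a$ from $f$ alone takes $\Omega(n)$ expected steps.

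\subsection{Lower Bounds}

In this subsection, algorithms start at a uniformly random node and may jump. We use Friedman's theorem~\cite{Friedman}: for fixed $D\ge3$, a uniformly random $D$-regular graph has $\lambda_2\ge D-2\sqrt{D-1}-1$ with probability tending to one as its even number of nodes grows.

\begin{theorem}[Optimality of the leading term]\label{thm:lower}
For every $k\ge2$, there is $c_k>0$ with the following property. For all $\gamma_0,\ell_0\in(0,c_k]$, there is a random connected graph with
\[
d=O_k(1),\qquad \gamma\ge\gamma_0,\qquad \log n=O_k\big(\log(1/(\gamma_0\ell_0))\big),
\]
carrying a $k$-smooth function whose unique maximizer $v^*$ has $\ell(v^*)\ge\ell_0$. Every local algorithm with jumps and with access to $f$ and the rows of $U_k$ satisfies $\E T_{v^*}\ge c_k/(\gamma_0\ell_0)$.
\end{theorem}

\begin{proof}
We hide a peak that leaves the eigenvectors constant around it. Let $\rho=k+1$ and $J\ge2$. Let $\Gamma$ be the tree whose root, at level $J$, has $\rho$ children, and whose nodes at levels $1,\dots,J-1$ have $2\rho$ children. Group its $n_1=(2\rho)^J/2$ leaves into pairs. Let $X$ be a regular graph of degree $O_k(1)$ on $n_0\ge\rho^{2J}$ nodes, with $\lambda_2(X)\ge2k+1$.

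Identify the leaves with nodes of $X$ by a uniformly random injection, and take $k$ identical copies of the result. Join each node of $X$ to its counterparts in the other copies. Also join each leaf to the counterparts of its partner in the other copies.

\emph{Eigenvectors.} On one copy, let $w=1$ on $X$ and $w=\rho^j$ at level $j$. The Laplacian of $\Gamma$ maps $w$ to $kw$ at non-leaves, and to $-k$ at leaves. For $c\in\R^k$ with $\sum_ic_i=0$, let $c\otimes w$ equal $c_iw$ on copy $i$. Edges between copies contribute $2kc_i$ to $L(c\otimes w)$ at a leaf, and $kc_i$ at any other node of $X$. Hence $L(c\otimes w)=k(c\otimes w)$, which gives $k-1$ eigenvectors with eigenvalue $k$.

\emph{Eigengap.} Let $h$ be a function on one copy with mean zero on $X$, and put $g=h/w$. The identity in the proof of Lemma~\ref{lem:energy}, applied on $\Gamma$ with $w$ in place of $\Psi$, gives
\[
\sum_{xy\in\Gamma}(h_x-h_y)^2=\sum_{xy\in\Gamma}w_xw_y(g_x-g_y)^2+k\sum_{\text{non-leaves}}h_x^2-k\sum_{\text{leaves}}h_x^2 .
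\]
The edges of $X$ contribute energy at least $(2k+1)\|I_Xh\|^2$. So the energy of $h$ within the copy is at least $k\|h\|^2+\cD$, where
\[
\cD=\sum_{xy\in\Gamma}w_xw_y(g_x-g_y)^2+\|I_Xh\|^2 .
\]
Fix $x$ at level $j\ge1$, and let $\cD_x$ collect the terms of $\cD$ from edges and leaves below $x$. The node $x$ has at least $(2\rho)^{j-i}/2$ descendants at level $i$. Write $g_x$ as the value at a leaf plus the increments along the path to it, and average over the leaves below $x$. Cauchy--Schwarz gives
\[
g_x^2\le\cD_x\left(\frac{2}{(2\rho)^j}+\sum_{i=1}^j\frac{2}{(2\rho)^{j-i+1}\rho^{2i-1}}\right)\le\frac{4\cD_x}{(2\rho)^j}.
\]
Consequently, $\|h\|^2\le\cD\big(1+4\sum_{j=1}^J(\rho/2)^j\big)\le13(\rho/2)^J\cD$. Imposing mean zero on each copy of $X$ defines a subspace of codimension $k$, so $\lambda_{k+1}\ge k+\frac1{13}(2/\rho)^J$. Thus $\one$ and the vectors $c\otimes w$ span the $k$-smooth functions, and $\gamma\ge\frac1{13}(2/\rho)^J$. We form $U_k$ from a fixed orthonormal basis of the vectors $c$.

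\emph{Parameters.} Let $f=(k-1,-1,\dots,-1)\otimes w$. Its unique maximizer $v^*$ is the root of the first copy. Since $\|w\|^2\le n_0+3\rho^{2J}\le4n_0$, inequality~\eqref{eq:lev} gives $\ell(v^*)\ge\rho^{2J}/(8n_0)$. Take $J$ maximal with $(2/\rho)^J\ge13\gamma_0$, and let $n_0$ be the largest even integer not exceeding $\rho^{2J}/(8\ell_0)$. For small $c_k$, all the requirements above hold, and $n_0/n_1=\Omega_k(1/(\gamma_0\ell_0))$.

\emph{Search cost.} Reveal everything except the injection. On the copies of $X$, neither $f$ nor $U_k$ depends on it. Hence a visit to a node outside the trees shows only that its position in $X$ is not a leaf. During the first $n_0/2$ visits, as long as no tree node has been visited, the next position tested is a leaf with probability at most $2n_1/n_0$. Any other tree node can only be reached by a jump, with probability at most $n_1/n_0$. Therefore $\E T_{v^*}=\Omega(n_0/n_1)$.
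\end{proof}

On these instances, Theorem~\ref{thm:hit} gives $O_k\big(\gamma_0^{-1}(\ell_0^{-1}+\log\gamma_0^{-1})\big)$ steps. The two bounds thus match whenever $\ell_0\le1/\log(1/\gamma_0)$.

We next show that the exponential factor in Corollary~\ref{cor:krylov} is unavoidable. The collision argument follows the glued-trees lower bound of Childs et al.~\cite{Childs}.

\begin{theorem}[Necessity of a large radius]\label{thm:radius}
There is a constant $D$ such that, for every $k\ge2$, there is a random connected $D$-regular graph with $n=\Theta(2^k)$ and $\gamma\ge1$, carrying a $k$-smooth function $f$ with the following properties.
\begin{enumerate}
\item[(a)] The matrix~\eqref{eq:krylov} is a coordinate matrix with an admissible $N=2^{O(k^2)}$, and every maximizer has leverage $\Omega(1)$.
\item[(b)] A local algorithm with jumps that observes only the graph and $f$ visits a maximizer within $t\ge1$ steps with probability $O(t^22^{-k/2})$.
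\end{enumerate}
\end{theorem}

\begin{proof}
Take layers $V_1,\dots,V_k$ with $|V_j|=s2^j$, where $s$ is a large constant. For $j<k$, assign each node of $V_{j+1}$ a parent in $V_j$, uniformly at random subject to each parent having two children. Inside each layer, place a random regular graph that brings all degrees to $D$. Draw it from the configuration model, conditioned on being simple with $\lambda_2\ge7$. For large constants $D$ and $s$, this conditioning has probability bounded below, uniformly in $j$. Label the nodes and order the neighbor lists at random.

(a) The functions constant on layers form an invariant subspace of dimension $k$. On it, $L$ acts as the Laplacian of a forest of maximum degree $3$, which has norm at most $6$. On the orthogonal complement, $L\succeq7I$. So these are exactly the $k$-smooth functions, and $\gamma\ge1$.

Let $f$ be the indicator of $V_1$, whose nodes have leverage $1/(2s)$. The function $L^jf$ is nonzero on $V_{j+1}$ and vanishes on all later layers, so~\eqref{eq:krylov} has rank $k$. It is an integer matrix of norm $2^{O(k)}$. Its Gram determinant is at least $1$, so its least singular value is at least $2^{-O(k^2)}$.

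(b) We may assume that $t$ is at most a small multiple of $2^{k/4}$. Fix the random bits of the algorithm and the sequence of fresh labels it receives. If it always saw fresh nodes with $f=0$, it would reveal a fixed rooted forest with $O(t)$ nodes. Map this forest into $G$ as follows. Send the roots to independent uniform nodes. Send the children of each visited node, in random order, to the neighbors of its image, excluding the image of its parent. The actual run can be coupled to follow this map until two images collide or an image lies in $V_1$.

Each image is the endpoint of a non-backtracking walk from a uniform node of a regular graph, and is therefore uniform. Hence some image lies in a layer $V_j$ with $j\le k/2$ with probability $O(t2^{-k/2})$.

Otherwise, a first collision must occur at a root, along an edge inside some $V_j$, or along an edge between $V_j$ and $V_{j+1}$, where $j>k/2$. Roots contribute probability $O(t^2/n)$. For the edges, expose the random matchings of half-edges as the map is built. Before the first collision, a half-edge has $\Omega(|V_j|)$ equally likely partners, of which $O(t)$ belong to revealed nodes. Each of the two cases therefore has probability $O(t^2/|V_j|)$. For edges inside $V_j$, we make this estimate with the conditioning removed in that layer only, which costs a constant factor. Summing over $j>k/2$ completes the proof.
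\end{proof}

On these graphs, Theorem~\ref{thm:hit} finds a maximizer by inspecting $O(k^5)$ balls of radius $k-1$ in expectation. With balls of radius $r$, at least $\Omega(2^{k/4}/D^r)$ are needed.

\section{Erd\H{o}s--R\'enyi Graphs}\label{sec:ER}

The simulations of~\cite{PJL} include $G(n,p)$ with $p=1.1\log n/n$. There, $f=U_k\alpha$ has standard Gaussian coefficients and is shifted to have minimum zero. We now verify our hypotheses in this model. The link between low Laplacian eigenvalues and nodes of low degree is known; see Ducatez and Rivier~\cite{DR} and the references there. We also need the eigenvalues to be separated, so we include a proof.

\begin{theorem}[Polylogarithmic search]\label{thm:ER}
Fix $k\ge2$ and $c>1$, and let $G\sim G(n,c\log n/n)$. With probability $1-o(1)$, we have $\lambda_{j+1}-\lambda_j\ge(\log n)^{-2}$ for $2\le j\le k$, and there are distinct nodes $x_2,\dots,x_k$ with $\|u_j-\delta_{x_j}\|=o(1)$, for suitable signs of the $u_j$.

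Consequently, for the random function $f$ above, with probability at least $1-2^{1-k}-o(1)$ over $(G,f)$, the higher-order walk reaches the maximum from any node in $O((\log n)^{k+2})$ expected steps.
\end{theorem}

\begin{proof}
Put $q=np$, and let $\tilde O$ hide powers of $\log q$. With probability $1-o(1)$, the graph is connected, all degrees are $\Theta(q)$, and the adjacency matrix satisfies $\|A-\E A\|=O(\sqrt q)$~\cite[Theorem 5.2]{LR}. The statements below also hold with probability $1-o(1)$.

\emph{Nodes of low degree.} For fixed $a\in(0,1)$, we have $\mathbb P(d_v\le aq)=n^{-c(1-a+a\log a)+o(1)}$. Let $t$ be the least integer with $n\mathbb P(d_v\le t)\ge q^{1/20}$, and let $V_*=\{v:d_v\le t\}$. Then $t/q$ tends to some $a_0\in(0,1)$, and consecutive binomial tails near $t$ have bounded ratios. Hence $\E|V_*|^2=O(q^{1/10})$. By Chebyshev's inequality, for every constant $C$ at least $k$ nodes have degree at most $t-C$.

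Condition on the neighbors of some $x\in V_*$ and explore to distance $12$. The probability of meeting a cycle, or another node whose degree lies outside $q\pm\sqrt q\log q$, is at most $q^{O(1)}e^{-\Omega(\log^2q)}$. By a union bound, the balls of radius $6$ around $V_*$ are disjoint and induce trees, and all their non-central nodes have degree in this range.

Fix $a_0<a_1<a_2<1$, and let $V_0=\{v:d_v\le a_2q\}$. For fixed $j$, a given node has $j$ neighbors in $V_0$ with probability at most $n^{-\Omega(j)}$. So every node has $O(1)$ such neighbors. For $h\perp\one$, write $h_0=I_{V_0}h$ and $h_1=h-h_0$. Since $\E A=p(\one\one^T-I)$, we have $h_0^T(A-\E A)h_0\le O(\|h_0\|^2)$. Bounding the other blocks by $O(\sqrt q)$ gives
\[
h^TAh\le h^T(A-\E A)h\le O(\|h_0\|^2)+(a_2-a_1)q\|h_1\|^2 .
\]
As $a_1q>t$, it follows that
\begin{equation}\label{eq:form}
h^TLh\ge t\sum_{v\notin V_*}h_v^2-O(\|h\|^2)\qquad\text{for all }h\perp\one .
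\end{equation}

\emph{Approximate eigenvectors.} For $x\in V_*$, let $\nu_x\le d_x$ be the least eigenvalue of the principal submatrix of $L$ on the ball of radius $5$ around $x$. Let $\phi_x$ be its positive unit eigenvector, and let $r_y$ be the ratio of $\phi_x(y)$ to the value at the parent of $y$. Then
\[
\nu_x=d_x-\sum_{y\sim x}r_y,\qquad \frac1{r_y}=d_y-\nu_x-\sum_{z}r_z,
\]
where $z$ runs over the children of $y$ in the ball. Induction from the boundary gives $r_y=O(1/q)$. Therefore
\[
\nu_x=d_x-O(1),\qquad \|\phi_x-\delta_x\|=O(q^{-1/2}),\qquad \|(L-\nu_x)\phi_x\|=O(q^{-2}),
\]
and the last residual is supported at distance $6$ from $x$. Substituting into the recursion gives $r_y=(q-d_x)^{-1}+\tilde O(q^{-3/2})$. Substituting once more gives $1/r_y=d_y-d_x-1+\tilde O(q^{-1/2})$ for $y\sim x$. Thus
\begin{equation}\label{eq:nu}
\nu_x=d_x-\sum_{y\sim x}\frac1{d_y-d_x-1}+\tilde O(q^{-3/2}).
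\end{equation}

\emph{Separation.} Condition on the closed neighborhoods of two nodes $x,x'\in V_*$, assumed disjoint and of size $\Theta(q)$. For each neighbor $y$ of either node, replace $d_y$ by one plus the number of edges from $y$ to nodes outside both closed neighborhoods, truncated to $q\pm\sqrt q\log q$. These variables are independent, and they equal $d_y$ on the event above.

Each summand in~\eqref{eq:nu} now has standard deviation $\Theta(q^{-3/2})$ and range $\tilde O(q^{-3/2})$. By the Berry--Esseen theorem, the sum lies in any given interval of length $4q^{-5/4}$ with probability $O(q^{-1/4})$. Since $\E|V_*|^2=O(q^{1/10})$, a union bound shows that the numbers $\nu_x$ are separated by at least $q^{-5/4}$.

\emph{The bottom of the spectrum.} Let $P$ project onto the span of the $\phi_x$, and put
\[
L'=\sum_{x\in V_*}\nu_x\phi_x\phi_x^T+(I-P)L(I-P).
\]
The balls are disjoint, so $\|L-L'\|=O(q^{-2})$. If $h\perp\one$ is a unit vector with $Ph=0$, then $h_x=\langle h,\delta_x-\phi_x\rangle$ for $x\in V_*$. Hence $\sum_{x\in V_*}h_x^2=O(1/q)$, and~\eqref{eq:form} gives $h^TLh\ge t-C_0$ for a constant $C_0$.

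Apart from the $\nu_x$, the matrix $L'$ therefore has at most one eigenvalue below $t-C_0$. By Weyl's inequality, it is the one within $O(q^{-2})$ of $\lambda_1=0$. At least $k$ of the $\nu_x$ lie below $t-C_0-1$. So $\lambda_2,\dots,\lambda_{k+1}$ are within $O(q^{-2})$ of the $k$ smallest $\nu_x$. By the Davis--Kahan theorem, their eigenvectors are within $O(q^{-3/4})$ of the corresponding $\pm\phi_x$. This proves the first assertion.

Finally, $f$ equals a constant plus $\sum_{j=2}^k\alpha_j\delta_{x_j}$, up to an error whose norm tends to zero in probability. Some $\alpha_j$ with $j\ge2$ is positive with probability $1-2^{1-k}$. In that case, outside an event of probability $o(1)$, the maximum is attained at one of the $x_j$, which has leverage $1-o(1)$. Corollary~\ref{cor:krylov} applies with $\eta=1/n$.
\end{proof}

For comparison, suppose that $\alpha_2,\dots,\alpha_k$ include both signs, which has probability $1-2^{2-k}$. With constants depending on $\alpha$, the shifted function is then $O(1)$ everywhere and $\Theta(1)$ at all but $O(1)$ nodes. The three walks of~\cite{PJL} have stationary distributions proportional to the degree, to $e^{\beta f}$ for a fixed $\beta$, and to $f^2$. Each of these distributions is $O(1/n)$ at the maximizer and $\Omega(1/n)$ at all but $O(1)$ nodes. By stationarity, each walk, started uniformly, reaches the maximum within $t$ steps with probability $O((t+1)/n)$. All three therefore need $\Omega(n)$ expected steps.

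\section{Discussion}\label{sec:disc}

We have shown that, given an eigengap and local spectral coordinates, the cost of maximizing a $k$-smooth function is governed by the gap and the leverage of the maximizer. For fixed $k$ and bounded degree, the worst-case cost is of order $1/(\gamma\ell)$, up to an additive $O(\gamma^{-1}\log n)$, with or without jumps. For nondegenerate functions, neighborhoods of radius $k-1$ can replace the coordinates.

Our bounds assume exact smoothness and exact arithmetic. The walk can be guided by eigenvector entries that are extremely small, so we do not expect it to tolerate noise of constant size. The precision it requires remains to be determined, as does the optimal dependence on $k$.

We also do not know whether the leverages $\ell(v)$, which are all the spectral information used in~\cite{PJL}, can replace the vectors $F(v)$ in a bound polynomial in $k$. Finally, our analysis bypasses the local maxima of $f$ without counting them. On Erd\H{o}s--R\'enyi graphs, a description of that landscape for general $k$ might lead to an algorithm that avoids the factor $d^{k-2}$ in the higher-order walk.

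\begin{thebibliography}{99}

\bibitem{AOR} N.~Anari, S.~Oveis Gharan, and A.~Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In \emph{COLT}, 2016.

\bibitem{Borgs} C.~Borgs, M.~Brautbar, J.~Chayes, S.~Khanna, and B.~Lucier. The power of local information in social networks. In \emph{WINE}, 2012.

\bibitem{BCR} S.~Br\^anzei, D.~Choo, and N.~Recker. The sharp power law of local search on expanders. arXiv:2305.08269, 2023.

\bibitem{BK} M.~Brautbar and M.~Kearns. Local algorithms for finding interesting individuals in large networks. In \emph{Innovations in Computer Science}, 2010.

\bibitem{BCGL} S.~Bravyi, G.~Carleo, D.~Gosset, and Y.~Liu. A rapidly mixing Markov chain from any gapped quantum many-body system. \emph{Quantum}, 7, 2023. arXiv:2207.07044.

\bibitem{Childs} A.~Childs, R.~Cleve, E.~Deotto, E.~Farhi, S.~Gutmann, and D.~Spielman. Exponential algorithmic speedup by a quantum walk. In \emph{STOC}, 2003.

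\bibitem{DGLS} E.~B.~Davies, G.~Gladwell, J.~Leydold, and P.~Stadler. Discrete nodal domain theorems. \emph{Linear Algebra and its Applications}, 336, 2001.

\bibitem{DR} R.~Ducatez and R.~Rivier. Spectral gap and embedded trees for the Laplacian of the Erd\H{o}s--R\'enyi graph. arXiv:2309.17292, 2023.

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195, 2008.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43, 2015.

\bibitem{Nguyen} T.~Nguyen, A.~Shameli, Y.~Abbasi-Yadkori, A.~Rao, and B.~Kveton. Sample efficient graph-based optimization with noisy observations. In \emph{AISTATS}, 2019. arXiv:2006.02672.

\bibitem{PJL} M.~S.~Pydi, V.~Jog, and P.-L.~Loh. Graph-based ascent algorithms for function maximization. arXiv:1802.04475, 2018.

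\bibitem{tenHaaf} D.~ten Haaf, H.~van Bemmel, J.~van Leeuwen, W.~van Saarloos, and D.~Ceperley. Proof for an upper bound in fixed-node Monte Carlo for lattice fermions. \emph{Physical Review B}, 51, 1995.

\bibitem{TAB} N.~Tremblay, P.-O.~Amblard, and S.~Barthelm\'e. Graph sampling with determinantal processes. arXiv:1703.01594, 2017.

\bibitem{Zanella} G.~Zanella. Informed proposals for local MCMC in discrete spaces. \emph{Journal of the American Statistical Association}, 115, 2020.

\end{thebibliography}

\end{document}
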